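\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Reweighting Threshold for Vector-Valued\\ Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (GaBP) is a standard decentralized solver for least-squares problems on networks. With \emph{scalar} variables, it has been known since 2006 to converge whenever the objective is a sum of strictly convex node terms and convex edge terms. In most applications, however, the variables are \emph{vectors}, and the existing guarantees then need further hypotheses. This paper determines how far the scalar theorem extends. For variables of dimension at most $d$ on graphs of degree at most $\Delta\ge2$, GaBP with a common edge weight $c\ge1$ converges on every such problem if and only if $c\ge 2\nu/(\nu+1)$, where $\nu=\min\{d,\Delta-1\}$. Standard GaBP is the case $c=1$. It therefore fails already for $d=2$ and $\Delta=3$, and we show that damping does not always repair it. The weight $c=2$ gives linear convergence in every dimension and on every graph, with no step size. The proof splits the message equations into a node part and an edge part, and controls the resulting Neumann series by a sharp inequality for frames. Consensus penalties supply the matching counterexamples and an extension to factors of any arity.
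\end{abstract}

\section{Introduction}

Gaussian belief propagation is used for network averaging \cite{mvr06}, distributed estimation \cite{du18}, robot localization \cite{davison}, and bundle adjustment \cite{ortiz}. Each node sends its neighbors quadratic summaries of what it knows, and no coordinator is required. If the iteration converges, it returns the exact minimizer, even on a graph with cycles \cite{weiss}. The main theoretical question is therefore when it converges.

For scalar variables there is a classical answer. GaBP converges whenever the objective has a \emph{convex decomposition} into strictly convex node terms and convex edge terms \cite{mjw,mvr09}. Every regularized least-squares problem with pairwise measurements has this form. Yet the unknown at a node is usually a position, a pose, or a local model. The scalar proofs take absolute values along walks and apply the Perron--Frobenius theorem, and this step does not carry over to noncommuting matrix weights. For vector variables, convexity is known to make the precision matrices converge \cite{du18}. Convergence of the estimates has been proved under dominance conditions, on graphs with one cycle, or under a spectral condition that must be checked for each instance. To our knowledge, it has remained open whether a convex decomposition is enough.

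We settle this question with a method that has a parallel in the work of Nazari, Mousavi, Tarzanagh, and Michailidis on decentralized bilevel programming \cite{nazari}. They replace agreement constraints by quadratic penalties. Following \cite{mokhtari,zargham}, they then split the resulting block Hessian into a local part and a neighbor part, and invert it by a Neumann series whose terms require only vector exchanges. Their splitting doubles the diagonal of the penalty, which makes the series converge for arbitrary positive definite local Hessians. We apply an analogous splitting to the equations satisfied by the messages. The role of the doubling is played by the edge weights of reweighted min-sum \cite{wjw,rt}, and we find the least weight that works. The contributions are as follows.

\begin{itemize}
\item \textbf{Convergence on Every Graph:} Weights that depend only on local dimensions and degrees, and are always less than $2$, make GaBP converge linearly on every convex decomposition (Theorem~\ref{thm:main}). For example, $c=3/2$ suffices in dimension three and $c=12/7$ in dimension six. The result extends to factors of any arity and, locally, to non-quadratic objectives.
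\item \textbf{Sharpness via Consensus Penalties:} For every bound on dimension and degree, no smaller common weight $c\ge1$ works (Theorem~\ref{thm:sharp}). In particular, standard GaBP diverges on a least-squares problem with nine unknowns.
\item \textbf{Failure of Damping:} On one convex decomposition with dimension two and degree three, standard GaBP is unstable for every damping factor (Theorem~\ref{thm:damp}).
\end{itemize}

\noindent\textbf{Organization:} Earlier work is reviewed in Section~\ref{sec:related}. The model is set up in Section~\ref{sec:model}, and the algorithm and its splitting in Section~\ref{sec:alg}. The main results are in Section~\ref{sec:conv}, followed by a small example in Section~\ref{sec:example} and a summary in Section~\ref{sec:concl}. The supplement contains all proofs.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\N_i$ for the set of neighbors of node $i$. A message with subscript $ij$ is \emph{received} by $i$ from $j$. Inequalities between families $Q=(Q_{ij})$ hold blockwise.

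\section{Related Work}\label{sec:related}

\textbf{Scalar Variables.} Weiss and Freeman \cite{weiss} proved convergence under diagonal dominance. Malioutov, Johnson, and Willsky \cite{mjw} and Moallemi and Van Roy \cite{mvr09} weakened this to walk-summability, which for scalars is equivalent to convex decomposability. Non-quadratic objectives are treated under scaled diagonal dominance in \cite{mvr10,zhangfu}.

\medskip\noindent\textbf{Vector Variables.} Walk-sums with matrix weights were studied in \cite{malioutov}, and Kamper, Steel, and du Preez \cite{kamper} obtained convergence under a preconditioned form of walk-summability. The closest work to ours is by Du, Ma, Wu, Kar, and Moura \cite{du18}. They show that the precisions converge on every linear Gaussian model. They also show that the estimates converge exactly when a certain global matrix has spectral radius below one, and they verify this for a forest with a single loop. A distributed test of a sufficient condition appears in \cite{du17}. Our Lemma~\ref{lm:prec} adapts the precision argument of \cite{du18} to edge weights. The new step is the bound on the iteration for the estimates.

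\medskip\noindent\textbf{Damping and Reweighting.} Damping was observed in \cite{mjw} to restore convergence in examples where the precisions converge. Watanabe \cite{watanabe} recently gave a scalar model in which it does not. By the scalar theorem, such a model has no convex decomposition, whereas ours does. Instability of message passing with factors of high arity is also well documented \cite{calta}, and the vector nodes in our examples imitate such factors.

Reweighted updates were introduced in \cite{wjw}. Ruozzi and Tatikonda \cite{rt} proved that large weights make the precisions converge for scalar positive definite models, and observed convergence of the estimates empirically. Rebeschini and Tatikonda \cite{rebeschini} used related weights to accelerate consensus. Other methods secure convergence by changing the iteration, either through an outer loop \cite{jbd} or through relaxed Jacobi steps between tree clusters \cite{dms}. These cover more objectives than we do, but they do not decide the behavior of min-sum itself. Table~\ref{tab} summarizes the comparison.

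\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Variables & Additional requirement & Conclusion\\
\hline
\cite{mjw,mvr09} & scalar & none & converges\\
\cite{kamper} & vector & preconditioned walk-summability & converges\\
\cite{du18} & vector & one cycle, or a global spectral test & converges\\
\hline
Theorem~\ref{thm:main} & vector & $c\ge2\nu/(\nu+1)$ & converges linearly\\
Theorem~\ref{thm:sharp} & vector & $1\le c<2\nu/(\nu+1)$ & can diverge\\
Theorem~\ref{thm:damp} & $d=2$ & $c=1$, any damping & can diverge\\
\hline
\end{tabular}
\caption{GaBP on objectives with a convex decomposition. Here $\nu=\min\{d,\Delta-1\}$, where $d$ bounds the dimensions and $\Delta$ the degrees. The first three rows have $c=1$.}
\label{tab}
\end{table}

\section{Vector-Valued Least Squares over a Network}\label{sec:model}

Let $(\mathcal V,\mathcal E)$ be a finite simple graph in which node $i$ holds a variable $x_i\in\R^{d_i}$. We minimize
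\begin{equation}\label{eq:F}
F(x)=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E}f_{ij}(x_i,x_j).
\end{equation}

\begin{assumption}[\textbf{Convex decomposition}]\label{as:A}
The terms of \eqref{eq:F} are
\[
f_i(x_i)=\tfrac12x_i^\top A_ix_i-b_i^\top x_i,\qquad
f_{ij}(x_i,x_j)=\tfrac12\|C_{ij}x_i+C_{ji}x_j\|^2 ,
\]
where $A_i\succ0$, and $C_{ij}$ and $C_{ji}$ are arbitrary matrices with the same number of rows. We exclude the trivial case in which all $C_{ij}$ vanish.
\end{assumption}

Every convex quadratic edge term takes this form once its linear part is moved into the $b_i$. The function $F$ has a unique minimizer $x^*$.

\begin{exmp}
Suppose that the $x_i$ have independent nondegenerate Gaussian priors, and that each edge observes a linear function of $(x_i,x_j)$ in independent Gaussian noise. The negative log-posterior satisfies Assumption~\ref{as:A}. So does a Levenberg--Marquardt step in pose-graph optimization or bundle adjustment.
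\end{exmp}

\begin{exmp}
With $f_{ij}=\frac{w_{ij}}{2\beta}\|x_i-x_j\|^2$, where $[w_{ij}]$ is a mixing matrix, minimizing \eqref{eq:F} is the inverse Hessian--gradient computation of \cite{nazari}.
\end{exmp}

The algorithm attaches a weight to each edge. Put $\nu_i:=\max\{1,\min\{d_i,|\N_i|-1\}\}$.

\begin{assumption}[\textbf{Edge weights}]\label{as:B}
For all $i\in\mathcal V$ and $j\in\N_i$:
\begin{itemize}
\item[\textbf{B1.}] $c_{ij}=c_{ji}\ge1$.
\item[\textbf{B2.}] $c_{ij}\ge 2\nu_i/(\nu_i+1)$.
\end{itemize}
\end{assumption}

The choice $c_{ij}\equiv2$ always satisfies Assumption~\ref{as:B}.

\subsection{A Penalized Formulation for Factors of Any Arity}

Consider the more general objective
\begin{equation}\label{eq:hyper}
\sum_if_i(x_i)+\sum_{\alpha}\tfrac12x_\alpha^\top K_\alpha x_\alpha ,
\end{equation}
where $\alpha$ ranges over a family of subsets of $\mathcal V$, $x_\alpha=(x_i)_{i\in\alpha}$, and $K_\alpha\succeq0$. By moving a small multiple of the identity out of the $A_i$, we may assume that $K_\alpha\succ0$. As in \cite{nazari}, we introduce local copies and penalize disagreement. For quadratics, the bias of the penalty can be cancelled in advance.

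\begin{lm}[\textbf{Penalized problem}]\label{lm:pen}
Let $0<\beta_\alpha<1/\|K_\alpha\|$, and give each factor $\alpha$ a variable $y_\alpha=(y_{\alpha,i})_{i\in\alpha}$. The function
\begin{equation}\label{eq:pen}
\sum_if_i(x_i)+\sum_\alpha\Big(\tfrac12y_\alpha^\top(K_\alpha^{-1}-\beta_\alpha I)^{-1}y_\alpha+\frac1{2\beta_\alpha}\sum_{i\in\alpha}\|y_{\alpha,i}-x_i\|^2\Big)
\end{equation}
satisfies Assumption~\ref{as:A} on the factor graph, and its minimum over $y$ equals \eqref{eq:hyper}.
\end{lm}

The copies $y_\alpha$ are vectors even if every $x_i$ is a scalar, so the scalar theory does not apply to \eqref{eq:pen}.

\section{The Reweighted GaBP Algorithm}\label{sec:alg}

\subsection{Message Updates and Precisions}

The synchronous reweighted min-sum update \cite[Algorithm~1]{rt} is, up to additive constants,
\begin{equation}\label{eq:minsum}
M_{ij}^+(x_i)=\min_{y}\Big\{\frac{f_{ij}(x_i,y)}{c_{ij}}+f_j(y)+\sum_{k\in\N_j}c_{jk}M_{jk}(y)-M_{ji}(y)\Big\}.
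\end{equation}
Node $i$ estimates $x_i^*$ by minimizing its belief $f_i+\sum_kc_{ik}M_{ik}$. Standard GaBP has $c_{ij}\equiv1$.

Write $M_{ij}(x_i)=\frac12x_i^\top Q_{ij}x_i-h_{ij}^\top x_i$, and define
\begin{equation}\label{eq:defs}
\begin{aligned}
P_i&=A_i+\sum_{k\in\N_i}c_{ik}Q_{ik},& g_i&=b_i+\sum_{k\in\N_i}c_{ik}h_{ik},\\
\Pi_{ij}&=P_i-Q_{ij},& S_{ij}&=c_{ij}I+C_{ji}\Pi_{ji}^{-1}C_{ji}^\top .
\end{aligned}
\end{equation}
If $Q\succeq0$, then B1 gives $\Pi_{ij}\succeq A_i\succ0$. Up to a constant, the minimum in \eqref{eq:minsum} equals $\frac12z^\top S_{ij}^{-1}z$ with $z=C_{ij}x_i+C_{ji}\Pi_{ji}^{-1}(g_j-h_{ji})$. Therefore
\begin{subequations}\label{eq:upd}
\begin{align}
Q_{ij}^+&=C_{ij}^\top S_{ij}^{-1}C_{ij}=:\mathcal F(Q)_{ij},\label{eq:Q}\\
h_{ij}^+&=-C_{ij}^\top S_{ij}^{-1}C_{ji}\Pi_{ji}^{-1}(g_j-h_{ji}).\label{eq:h}
\end{align}
\end{subequations}

\begin{algorithm}[t]
\caption{Reweighted GaBP}\label{alg}
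\begin{algorithmic}[1]
\STATE \textbf{Inputs:} weights $c_{ij}$; initial messages $Q_{ij}^0\succeq0$ and $h_{ij}^0\in\R^{d_i}$.
\FOR{$t=0,1,2,\dots$}
\STATE Each node $i$ forms $P_i^t$ and $g_i^t$ by \eqref{eq:defs}, and sets $x_i^t=(P_i^t)^{-1}g_i^t$.
\STATE Each node $j$ computes $(Q_{ij}^{t+1},h_{ij}^{t+1})$ by \eqref{eq:upd} and sends it to $i$, for all $i\in\N_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The precision recursion \eqref{eq:Q} does not involve $h$, so we treat it first.

\begin{lm}\label{lm:prec}
Under Assumptions \ref{as:A} and \textnormal{B1}, $\mathcal F$ is monotone and has a unique fixed point $Q^*\succeq0$. Let $\rho$ and $\bar\rho$ be the least numbers such that, for all $i$,
\begin{equation}\label{eq:rho}
\sum_{j}c_{ij}Q^*_{ij}\preceq\rho P_i^*,\qquad
\sum_jC_{ij}^\top C_{ij}\preceq\bar\rho\Big(A_i+\sum_jC_{ij}^\top C_{ij}\Big).
\end{equation}
Then $0<\rho\le\bar\rho<1$, and for every $\eta\ge0$,
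\begin{equation}\label{eq:part}
\frac{Q^*}{1+\eta}\preceq Q\preceq(1+\eta)Q^*
\quad\Longrightarrow\quad
\frac{Q^*}{1+\rho\eta}\preceq\mathcal F(Q)\preceq(1+\rho\eta)Q^* .
\end{equation}
Moreover, $Q^t-Q^*=\mathcal O(\rho^t)$ for every $Q^0\succeq0$.
\end{lm}

\subsection{Splitting of the Message Equations}

In this subsection $P$, $\Pi$, and $S$ are evaluated at $Q^*$. Define
\begin{equation}\label{eq:E}
\Sigma_{ij}=c_{ij}I+C_{ij}\Pi_{ij}^{-1}C_{ij}^\top+C_{ji}\Pi_{ji}^{-1}C_{ji}^\top,\qquad
E_{ij}=P_i^{-1/2}C_{ij}^\top S_{ij}^{-1}\Sigma_{ij}^{1/2},
\end{equation}
and note that $\Sigma_{ij}=\Sigma_{ji}$. After one update, $h$ lies in $\mathcal H:=\bigoplus_{ij}\operatorname{range}(C_{ij}^\top)$. We parametrize this space by the surjective linear map
\[
h=La,\qquad (La)_{ij}=c_{ij}^{-1/2}P_i^{1/2}E_{ij}a_{ij}.
\]
Let $X$ be the orthogonal matrix that exchanges the two directions of each edge, $(Xa)_{ij}=a_{ji}$. Let $B=\diag(B_i)$ be the symmetric matrix, with one block for each node, given by
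\begin{equation}\label{eq:B}
(Ba)_{ij}=\sqrt{c_{ij}}\,E_{ij}^\top\sum_{k\in\N_i}\sqrt{c_{ik}}\,E_{ik}a_{ik}-E_{ij}^\top E_{ij}a_{ij}.
\end{equation}

\begin{lm}\label{lm:split}
Suppose Assumptions \ref{as:A} and \textnormal{B1} hold, and put $p_{ij}=\sqrt{c_{ij}}E_{ij}^\top P_i^{-1/2}b_i$. If $Q=Q^*$ and $h=La$, then \eqref{eq:h} gives $h^+=La^+$ with
\begin{equation}\label{eq:a}
a^+=-X(Ba+p).
\end{equation}
Furthermore,
\begin{equation}\label{eq:Qt}
\tilde Q_{ij}:=P_i^{-1/2}Q^*_{ij}P_i^{-1/2}=E_{ij}(I+E_{ij}^\top E_{ij})^{-1}E_{ij}^\top .
\end{equation}
\end{lm}

Thus GaBP solves $(X+B)a=-p$ by splitting the matrix into an edge part $X$ and a node part $B$. Starting from $a^0=0$, it produces the truncated Neumann series
\[
a^t=-\sum_{s=0}^{t-1}(-XB)^sXp,
\]
and each term costs one exchange of vectors. The coordinates $a$ resemble the wave variables of circuit theory \cite{fettweis}, in that crossing an edge preserves their norm. It therefore suffices to bound each $B_i$ separately. Dimension and degree enter through the following inequality.

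\begin{lm}[\textbf{Frame inequality}]\label{lm:frame}
Let $v_1,\dots,v_k\in\R^d$ satisfy $\sum_jv_jv_j^\top\preceq I$, and let $\nu=\max\{1,\min\{d,k-1\}\}$. Then, for all $s\in\R^k$,
\[
\Big\|\sum_js_jv_j\Big\|^2+\sum_js_j^2\ \ge\ \Big(1+\frac1\nu\Big)\sum_js_j^2\|v_j\|^2 .
\]
\end{lm}

\begin{lm}\label{lm:B}
Under Assumptions \ref{as:A} and \textnormal{B1},
\[
-\max_{j\in\N_i}\|E_{ij}\|^2\,I\ \preceq\ B_i\ \preceq\ \rho I .
\]
If \textnormal{B2} holds at node $i$, then also $B_i\succeq-\rho I$.
\end{lm}

Lemma~\ref{lm:B} is the counterpart of the bound $0\preceq D^{-1/2}BD^{-1/2}\preceq\rho I$ for the Hessian splitting $D-B$ used in \cite{mokhtari,nazari}. Convexity alone controls the top of the spectrum of $B_i$. The weights are needed only for the bottom.

\section{Convergence Analysis}\label{sec:conv}

We first give the positive results, and then show that the weights cannot be lowered.

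\begin{thm}[\textbf{Quadratic}]\label{thm:main}
Under Assumptions \ref{as:A} and \ref{as:B}, for every initialization of Algorithm~\ref{alg} there is a constant $K$ such that
\[
\|x^t-x^*\|\le K\rho^t\qquad\text{for all }t\ge0,
\]
where $\rho\le\bar\rho<1$ are defined in \eqref{eq:rho}.
\end{thm}

\begin{cor}[\textbf{Any arity}]\label{cor:hyper}
Algorithm~\ref{alg} with $c\equiv2$, applied to \eqref{eq:pen}, converges to the exact minimizer of \eqref{eq:hyper} in its $x$ components. With $\tau_i=\sum_{\alpha\ni i}\beta_\alpha^{-1}$, its rate satisfies
\[
\rho\le\max\Big\{\max_\alpha\big(1-\beta_\alpha\lambda_{\min}(K_\alpha)\big),\ \max_i\frac{\tau_i}{\tau_i+\lambda_{\min}(A_i)}\Big\}.
\]
\end{cor}

\begin{cor}[\textbf{Lost messages}]\label{cor:loss}
Under Assumptions \ref{as:A} and \ref{as:B}, let $Q^0=Q^*$ and $h^0=0$. Suppose each step refreshes only a random set of messages, drawn independently of the past, which contains $h_{ij}$ with probability $\pi_{ij}\ge\pi>0$. Then
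$\mathbb E\|x^t-x^*\|^2=\mathcal O\big((1-\pi(1-\rho^2))^t\big)$.
\end{cor}

The same analysis gives a local test for the unweighted algorithm.

\begin{cor}[\textbf{Standard GaBP}]\label{cor:std}
Let Assumption~\ref{as:A} hold and $c\equiv1$. The estimates converge linearly to $x^*$ if every node $i$ satisfies at least one of the following: \textnormal{(i)} $d_i=1$; \textnormal{(ii)} $|\N_i|\le2$; \textnormal{(iii)} $Q_{ij}^*\prec\frac12P_i^*$ for all $j\in\N_i$. Condition \textnormal{(iii)} holds whenever $C_{ij}^\top C_{ij}\prec A_i$ for all $j\in\N_i$.
\end{cor}

Condition (iii) says that no single neighbor supplies half of a node's precision in any direction. Unlike diagonal dominance, its sufficient condition involves no sum over neighbors.

For non-quadratic objectives, we use the \emph{relinearized} iteration, in the spirit of \cite{mvr10,ortiz}. Given $(Q,h,x)$, it replaces every term of \eqref{eq:F} by its second-order Taylor polynomial at $x$, applies \eqref{eq:minsum} once, and takes as $x^+$ the minimizers of the new beliefs.

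\begin{thm}[\textbf{Non-quadratic}]\label{thm:local}
Let the terms of \eqref{eq:F} be $C^3$ near a stationary point $x^*$ of $F$. Suppose their Hessians at $x^*$ are as in Assumption~\ref{as:A}, and that Assumption~\ref{as:B} holds. Then the relinearized iteration has a fixed point with estimate $x^*$, and from every start close enough to that fixed point,
\[
\limsup_{t\to\infty}\|x^t-x^*\|^{1/t}\le\rho .
\]
Here $\rho$ is computed from the Hessians at $x^*$.
\end{thm}

\subsection{Sharpness and Comparison with Damping}

Let $\mathcal M(d,\Delta)$ be the class of problems satisfying Assumption~\ref{as:A} with $d_i\le d$ and $|\N_i|\le\Delta$ for all $i$.

\begin{thm}[\textbf{Sharp threshold}]\label{thm:sharp}
Let $d\ge1$, $\Delta\ge2$, and $\nu=\min\{d,\Delta-1\}$. Algorithm~\ref{alg}, with a common weight $c\ge1$ and zero initial messages, converges on every problem in $\mathcal M(d,\Delta)$ if and only if
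\[
c\ \ge\ \frac{2\nu}{\nu+1}.
\]
Below this value, the estimates are unbounded on a problem with $\nu+4$ nodes.
\end{thm}

The threshold equals $1$ exactly when $d=1$ or $\Delta=2$. These two previously known cases are thus the only classes $\mathcal M(d,\Delta)$ on which standard GaBP always converges.

The usual remedy for divergence is damping, which replaces $h^+$ by $(1-\gamma)h+\gamma h^+$ for a fixed $\gamma\in(0,1]$. The precisions may be damped by the same factor or left undamped. The next result covers both conventions.

\begin{thm}[\textbf{Damping}]\label{thm:damp}
There are matrices $A_i$ and $C_{ij}$, defining problems in $\mathcal M(2,3)$ with $51$ nodes, that have the following property. For every $b$ and every $\gamma\in(0,1]$, damped standard GaBP with $Q^0=0$ has unbounded estimates for all $h^0$ outside a proper affine subspace.
\end{thm}

\section{An Explicit Example}\label{sec:example}

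Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero, so that $\sum_je_je_j^\top=\frac32I$. For $x_1,x_2,x_3\in\R^2$ and $y_1,y_2,y_3\in\R$, consider
\[
F=\frac12\sum_{i=1}^3\|x_i\|^2+\frac12\sum_{j=1}^3y_j^2+\frac12\sum_{i,j=1}^3\big(\sqrt{24}\,e_j^\top x_i-\sqrt{21}\,y_j\big)^2 .
\]
Take $c=1$. The limiting precisions are $6e_je_j^\top$ into the vector nodes and $3$ into the scalar nodes. Indeed, these values give $P=10I$ at every node, and \eqref{eq:Q} returns $24/(1+21/7)=6$ and $21/(1+24/4)=3$.

Let the linear messages be $\xi e_j$ into the vector nodes and $\chi$ into the scalar nodes. Then \eqref{eq:h} reads
\[
\xi^+=\frac{\sqrt{504}}{28}\cdot2\chi,\qquad \chi^+=-\frac{\sqrt{504}}{28}\,\xi .
\]
Every two iterations multiply the messages by $-9/7$, so standard GaBP diverges. With $c=4/3$, Theorem~\ref{thm:main} gives linear convergence on the same problem.

\section{Conclusion}\label{sec:concl}

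A convex decomposition does not make vector-valued GaBP converge, with or without damping. A common edge weight $c\ge1$ restores the guarantee exactly when $c\ge2\nu/(\nu+1)$.

Weights above one have a cost: in general they give up finite termination and exact covariances on trees. We also do not claim a worst-case speedup over block Jacobi iteration. Two questions remain open here, namely the least weight that suffices when damping is also allowed, and global convergence for non-quadratic convex terms with vector variables.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of the Main Theorems}

We need two further lemmas. They are proved, together with Lemmas~\ref{lm:pen}--\ref{lm:B}, in Section~\ref{sec:aux}. The first is a standard reparametrization; compare \cite[Lemma~2]{mvr10}.

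\begin{lm}\label{lm:shift}
Let $\nabla F(x^*)=0$, $l_i=\nabla f_i(x_i^*)$, and $l_{ij}=\nabla_{x_i}f_{ij}(x_i^*,x_j^*)$. Move the origin to $x^*$, and subtract $l_i^\top x_i$ from $f_i$, $l_{ij}^\top x_i+l_{ji}^\top x_j$ from $f_{ij}$, and $l_{ij}^\top x_i/c_{ij}$ from $M_{ij}$. This preserves \eqref{eq:minsum} and the beliefs, and every new term $f_i$, $f_{ij}$ has zero gradient at the origin. Under Assumption~\ref{as:A}, the new problem has the same $A$, $C$, and $Q$, and has $b=0$.
\end{lm}

The second lemma builds consensus penalties with prescribed limiting precisions.

\begin{lm}\label{lm:design}
Fix a common weight $c\ge1$. For each ordered pair of neighbors, choose a unit vector $v_{ij}\in\R^{d_i}$ and a number $q_{ij}>0$ such that
\[
\beta_{ij}:=1-q_{ij}-q_{ji}>0,\qquad A_i:=I-c\sum_{j\in\N_i}q_{ij}v_{ij}v_{ij}^\top\succ0 .
\]
With $\sigma_{ij}=\sqrt{q_{ij}(1-q_{ij})}$, let
\[
f_{ij}=\frac{c}{2\beta_{ij}}\big(\sigma_{ij}v_{ij}^\top x_i-\sigma_{ji}v_{ji}^\top x_j\big)^2 .
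\]
Then $Q_{ij}^*=q_{ij}v_{ij}v_{ij}^\top$. Moreover, for any $Q\succeq0$, if $g_j-h_{ji}=\omega v_{ji}$ with $\omega\in\R$, then $h_{ij}^+=u_{ij}(Q)\,\omega v_{ij}$. Here $u_{ij}$ is positive and continuous, and
\[
u_{ij}(Q^*)^2=\frac{q_{ij}\,q_{ji}}{(1-q_{ij})(1-q_{ji})}.
\]
\end{lm}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lm:shift} we may take $b=0$ and $x^*=0$, since this changes only $h^0$. Then \eqref{eq:h} has the form $h^{t+1}=T(Q^t)h^t$. The matrix $T(Q)$ depends smoothly on $Q$, and its range lies in $\mathcal H$.

Give $\mathcal H$ the norm $\|h\|_{\mathcal H}=\min\{\|a\|:La=h\}$. Lemma~\ref{lm:split} gives $T(Q^*)L=-LXB$, and Lemma~\ref{lm:B} gives $\|XB\|=\|B\|\le\rho$. Hence $T(Q^*)$ has norm at most $\rho$ on $\mathcal H$. By Lemma~\ref{lm:prec}, there is a constant $K_1$ such that $T(Q^t)$ has norm at most $\rho+K_1\rho^t$ on $\mathcal H$. For $t\ge1$ it follows that
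\[
\|h^t\|_{\mathcal H}\le\|h^1\|_{\mathcal H}\prod_{s=1}^{t-1}(\rho+K_1\rho^s)\le e^{K_1/(1-\rho)}\rho^{t-1}\|h^1\|_{\mathcal H}.
\]
Finally, $x_i^t=(P_i^t)^{-1}\sum_kc_{ik}h_{ik}^t$ and $P_i^t\succeq A_i$. \qed

\subsection{Proof of Corollary~\ref{cor:hyper}}

Combine Lemma~\ref{lm:pen} with Theorem~\ref{thm:main}. It remains to compute $\bar\rho$. At a variable node, the edge terms contribute $\tau_iI$, which gives the second expression. At a factor node they contribute $\beta_\alpha^{-1}I$, and
\[
(K_\alpha^{-1}-\beta_\alpha I)^{-1}+\beta_\alpha^{-1}I=\beta_\alpha^{-1}(I-\beta_\alpha K_\alpha)^{-1},
\]
which gives the first. \qed

\subsection{Proof of Corollary~\ref{cor:loss}}

The contraction \eqref{eq:a} has a unique fixed point $a^*$. By Theorem~\ref{thm:main}, the messages $La^*$ yield the estimate $x^*$. Let $\delta=a-a^*$ and $V=\sum_{ij}\|\delta_{ij}\|^2/\pi_{ij}$, so that $\|\delta\|^2\le V\le\|\delta\|^2/\pi$. A refreshed block of $\delta$ becomes $-(XB\delta)_{ij}$, and the other blocks do not change. Conditionally on the past,
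\[
\mathbb E\,V^+=V-\|\delta\|^2+\|XB\delta\|^2\le V-(1-\rho^2)\|\delta\|^2\le\big(1-\pi(1-\rho^2)\big)V .
\]
The error $x-x^*$ is a fixed linear function of $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:std}}

In cases (i) and (ii) we have $\nu_i=1$, so B2 holds at $i$ and $\|B_i\|\le\rho$. By \eqref{eq:Qt}, $\|\tilde Q_{ij}\|=\|E_{ij}\|^2/(1+\|E_{ij}\|^2)$. Thus (iii) gives $\|E_{ij}\|<1$ for all $j\in\N_i$, and Lemma~\ref{lm:B} gives $\|B_i\|<1$. The proof of Theorem~\ref{thm:main} now applies with $\max\{\rho,\|B\|\}$ in place of $\rho$.

If $C_{ij}^\top C_{ij}\prec A_i$, then $Q_{ij}^*\preceq C_{ij}^\top C_{ij}\prec A_i\preceq P_i^*-Q_{ij}^*$, which is (iii). \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We use Ostrowski's theorem \cite[Section~10.1]{or}: if a map is differentiable at a fixed point $z^*$ and its Jacobian there has spectral radius $r<1$, then all orbits starting near $z^*$ satisfy $\limsup_t\|z^t-z^*\|^{1/t}\le r$.

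Subtracting linear functions commutes with Taylor expansion. By Lemma~\ref{lm:shift}, we may therefore assume that $x^*=0$ and that every term $f$ has $\nabla f(0)=0$. The Taylor polynomial of $f$ at $x$ then has linear coefficient $\nabla f(x)-\nabla^2f(x)x=\mathcal O(\|x\|^2)$.

Near $(h,x,Q)=(0,0,Q^*)$, every quadratic minimized by the iteration is positive definite. Hence the iteration is a $C^1$ map there, and it fixes this point. Moreover,
\[
h^+=T(Q,x)h+\mathcal O(\|x\|^2),\qquad
x_i^+=(P_i^+)^{-1}\sum_kc_{ik}h_{ik}^++\mathcal O(\|x\|^2),
\]
where $T(Q,x)$ is continuous and $T(Q,0)=T(Q)$. The new precisions do not depend on $h$, and equal $\mathcal F(Q)$ when $x=0$. In the order $(h,x,Q)$, the Jacobian is thus block lower triangular with diagonal blocks $T(Q^*)$, $0$, and $\mathcal F'(Q^*)$.

The first block maps into $\mathcal H$ and has norm at most $\rho$ there. The last block maps into the space $\mathcal Q$ of families $(C_{ij}^\top Z_{ij}C_{ij})$ with $Z_{ij}$ symmetric. Give $\mathcal Q$ the norm $\|Y\|_{\mathcal Q}=\min\{\eta\ge0:\pm Y\preceq\eta Q^*\}$. If $\|Y\|_{\mathcal Q}\le1$, then \eqref{eq:part} with $\eta=\varepsilon/(1-\varepsilon)$ gives
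\[
\|\mathcal F(Q^*+\varepsilon Y)-Q^*\|_{\mathcal Q}\le\frac{\rho\varepsilon}{1-\varepsilon}.
\]
Letting $\varepsilon\downarrow0$ shows that $\mathcal F'(Q^*)$ has norm at most $\rho$ on $\mathcal Q$. The Jacobian therefore has spectral radius at most $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Sufficiency follows from Theorem~\ref{thm:main}, because $\nu_i\le\nu$ for all $i$. For necessity, let $1\le c<2\nu/(\nu+1)$. Then $\nu\ge2$, and so $\Delta\ge\nu+1\ge3$.

\medskip\noindent\textbf{The instance.} Let $e_1,\dots,e_{\nu+1}\in\R^\nu$ be the unit vectors pointing to the vertices of a regular simplex, so that
\begin{equation}\label{eq:simplex}
\sum_je_j=0,\qquad\sum_je_je_j^\top=\frac{\nu+1}{\nu}I .
\end{equation}
Take the complete bipartite graph between three vector nodes of dimension $\nu$ and $\nu+1$ scalar nodes. Choose
\[
\frac12<q<\min\Big\{\frac23,\frac{\nu}{c(\nu+1)}\Big\},\qquad q'=\frac{1-\varepsilon}{3c},
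\]
where $\varepsilon\in(0,1)$ is fixed below. For a vector node $i$ and the $j$-th scalar node, set $(v_{ij},q_{ij})=(e_j,q)$ and $(v_{ji},q_{ji})=(1,q')$. The hypotheses of Lemma~\ref{lm:design} hold, since $q+q'<1$, $cq(\nu+1)/\nu<1$, and $3cq'<1$.

Let $u$ be the common value of $u_{ij}(Q^*)$. As $\varepsilon\to0$,
\[
(3c-1)u^2=\frac{q}{1-q}\cdot\frac{(3c-1)q'}{1-q'}\longrightarrow\frac q{1-q}>1 .
\]
Fix $\varepsilon$ so that $(3c-1)u^2>1$. Choose $b$ so that $x^*$ equals $0$ at the vector nodes and $1$ at the scalar nodes.

\medskip\noindent\textbf{The iteration.} Apply Lemma~\ref{lm:shift}. The zero initial messages become $Q^0=0$ and $h^0_{ij}=l_{ij}/c$. All penalties have the same nonzero residual at $x^*$. Hence the linear messages are $\xi^0e_j$ into the vector nodes and $\chi^0$ into the scalar nodes, with $\xi^0,\chi^0\ne0$.

By \eqref{eq:Q}, \eqref{eq:simplex}, and induction, the precisions at time $t$ are $q_te_je_j^\top$ and $q_t'$, with the same numbers $q_t,q_t'$ on all edges. Suppose the linear messages at time $t$ are $\xi^te_j$ and $\chi^t$. At a vector node $i$, we have $g_i=c\xi^t\sum_je_j=0$, so $g_i-h_{ij}=-\xi^te_j$. At a scalar node $j$, we have $g_j-h_{ji}=(3c-1)\chi^t$. By Lemmas \ref{lm:design} and \ref{lm:prec}, the messages keep this form, and
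\[
\chi^{t+1}=-u_t\,\xi^t,\qquad\xi^{t+1}=u_t'\,(3c-1)\chi^t,
\]
with $u_t,u_t'>0$ and $u_t,u_t'\to u$. Thus $\chi^t$ never vanishes, and $|\chi^{t+2}/\chi^t|\to(3c-1)u^2>1$. The error at a scalar node is $3c\chi^t/P_j^t$, and $P_j^t\to1$. The estimates are therefore unbounded. \qed

\subsection{Proof of Theorem~\ref{thm:damp}}

The unstable eigenvalues in the previous proof are purely imaginary, so damping can stabilize them. We lengthen the edges to rotate one eigenvalue toward the positive real axis.

\medskip\noindent\textbf{The instance.} Start from the previous graph with $\nu=2$, and call its three scalar nodes hubs. Replace each of its nine edges by a path of six edges through five new scalar nodes. This gives $51$ nodes of degree at most three.

At a vector node, set $v=e_j$ on the path leading to hub $j$. At all scalar nodes, set $v=1$. Let $\varepsilon=1/200$. On every edge, assign $q=\frac23(1-\varepsilon)$ to the end nearer the vector node, and $q'=\frac13(1-\varepsilon)$ to the other end. Since $q+q'=\frac32q=3q'=1-\varepsilon$, Lemma~\ref{lm:design} applies with $c=1$, $\beta_{ij}=\varepsilon$, and $A_i=\varepsilon I$. On every edge,
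\[
u^2=\frac{2(1-\varepsilon)^2}{(1+2\varepsilon)(2+\varepsilon)},\qquad\text{so}\quad u>0.988 .
\]

\noindent\textbf{Reduction to twelve coordinates.} Under either damping convention, the precision update is monotone and fixes $Q^*$. Hence $Q^t$ increases from $0$, stays below $Q^*$, and converges to a fixed point of $\mathcal F$, which must be $Q^*$. As before, its coefficients agree on the nine paths.

First let $b=0$. Consider the messages $h_{ij}=\zeta_{ij}v_{ij}$ in which $\zeta_{ij}$ depends only on the position and direction of the edge along its path. They form a space of dimension $12$. For such messages, the number $\omega$ in Lemma~\ref{lm:design} is the preceding coefficient at an interior node of a path, twice the incoming coefficient at a hub, and minus the incoming coefficient at a vector node. The space is therefore invariant, and the iteration acts on it by
\[
T_t=(1-\gamma)I+\gamma W_t .
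\]
Here $W_t$ is a weighted cyclic shift of length $12$, with eleven positive weights and one negative weight. Since $\det T_t=(1-\gamma)^{12}-\gamma^{12}\prod(\text{weights})>0$, every $T_t$ is invertible.

The weights of the limit $W$ have product $-2u^{12}$. So $W$ has the eigenvalue $\lambda=2^{1/12}u\,e^{\mathrm i\pi/12}$, and
\[
\operatorname{Re}\lambda>1.023\cdot0.988>1 .
\]
Consequently $T_\infty=\lim_tT_t$ has an eigenvalue $1+\gamma(\lambda-1)$ of modulus greater than one, whatever the value of $\gamma$.

\medskip\noindent\textbf{An unbounded orbit.} Choose $r>1$ below the spectral radius of $T_\infty$ and different from the modulus of every eigenvalue. Split $\R^{12}$ into the invariant subspaces belonging to moduli above and below $r$, and write $\zeta=\zeta'+\zeta''$ accordingly. For some $\delta\in(0,r)$ and suitable norms, $T_\infty$ expands the first subspace by a factor of at least $r+\delta$, and has norm at most $r-\delta$ on the second. Give $\R^{12}$ the maximum of the two norms.

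For all $t$ beyond some $t_0$, $T_t-T_\infty$ has norm at most $\delta$. If $|\zeta''|\le|\zeta'|$, it follows that
\[
|(T_t\zeta)'|\ge r|\zeta'|\ge|(T_t\zeta)''| .
\]
Any nonzero vector of the first subspace at time $t_0$ thus has an unbounded orbit. Since the $T_t$ are invertible, it is reached from some initial vector.

Along this orbit the hub estimates are unbounded. Otherwise, the coordinate entering the hubs would be bounded. Each coordinate obeys $\zeta_{m+1}^{t+1}=(1-\gamma)\zeta_{m+1}^t+\gamma w_m^t\zeta_m^t$, where $w_m^t$ is bounded away from zero. Boundedness would then pass backward around the cycle to all twelve coordinates, which is a contradiction.

Hence, for $b=0$, the initial vectors $h^0$ with bounded estimates form a proper linear subspace. For general $b$, the difference of two runs is a run with $b=0$. The initial vectors with bounded estimates therefore form either the empty set or a translate of that subspace. \qed

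\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lm:pen}}

The matrix $\tilde K=(K_\alpha^{-1}-\beta_\alpha I)^{-1}$ is positive definite, and each penalty involves one factor node and one variable node. This gives Assumption~\ref{as:A}. Also,
\[
\min_y\Big\{\tfrac12y^\top\tilde Ky+\tfrac1{2\beta_\alpha}\|y-x_\alpha\|^2\Big\}
=\tfrac12x_\alpha^\top(\tilde K^{-1}+\beta_\alpha I)^{-1}x_\alpha=\tfrac12x_\alpha^\top K_\alpha x_\alpha ,
\]
which proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lm:prec}}

By B1, $\Pi_{ij}-A_i$ is a nonnegative combination of the $Q_{ik}$. Matrix inversion reverses the semidefinite order and occurs twice in \eqref{eq:Q}, so $\mathcal F$ is monotone. Since $S_{ij}\succeq c_{ij}I$, we have $0\preceq c_{ij}\mathcal F(Q)_{ij}\preceq C_{ij}^\top C_{ij}$. The iterates from $Q=0$ therefore increase to a fixed point $Q^*$. It is nonzero because some $C_{ij}$ is nonzero.

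For $0\le r<1$, the inequality $Y\preceq r(A_i+Y)$ is equivalent to $Y\preceq\frac r{1-r}A_i$. It therefore holds for $r$ close to $1$, and remains true when $Y$ is decreased. This gives $0<\rho\le\bar\rho<1$, and also $\Pi_{ij}^*-A_i\preceq\rho\Pi_{ij}^*$.

Under the hypothesis of \eqref{eq:part},
\begin{align*}
\Pi_{ij}&\preceq\Pi_{ij}^*+\eta(\Pi_{ij}^*-A_i)\preceq(1+\rho\eta)\Pi_{ij}^*,\\
\Pi_{ij}&\succeq\Pi_{ij}^*-\frac{\eta}{1+\eta}(\Pi_{ij}^*-A_i)\succeq\Big(1-\frac{\rho\eta}{1+\eta}\Big)\Pi_{ij}^*\succeq\frac{\Pi_{ij}^*}{1+\rho\eta}.
\end{align*}
So each $S_{ij}$ is within a factor $1+\rho\eta$ of $S_{ij}^*$ in both directions, which proves \eqref{eq:part}.

For any $Q^0\succeq0$, both $Q_{ij}^1$ and $Q_{ij}^*$ have the form $C_{ij}^\top ZC_{ij}$ with $Z\succ0$. Hence $Q^1$ satisfies the hypothesis of \eqref{eq:part} for some finite $\eta$. Iterating gives $Q^t-Q^*=\mathcal O(\rho^t)$, and uniqueness follows. \qed

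\subsection{Proof of Lemma~\ref{lm:split}}

At the fixed point, $P_i=\Pi_{ij}+C_{ij}^\top S_{ij}^{-1}C_{ij}$ and $\Sigma_{ij}=S_{ij}+C_{ij}\Pi_{ij}^{-1}C_{ij}^\top$. Hence $C_{ij}\Pi_{ij}^{-1}P_i=\Sigma_{ij}S_{ij}^{-1}C_{ij}$, that is,
\[
C_{ij}\Pi_{ij}^{-1}=\Sigma_{ij}^{1/2}E_{ij}^\top P_i^{-1/2}.
\]
Substituting this into \eqref{eq:h} for the message from $i$ to $j$, and using $\Sigma_{ij}=\Sigma_{ji}$, we obtain
\[
h_{ji}^+=-P_j^{1/2}E_{ji}E_{ij}^\top P_i^{-1/2}(g_i-h_{ij}).
\]
Thus $h^+=La^+$ with $a_{ji}^+=-\sqrt{c_{ij}}E_{ij}^\top P_i^{-1/2}(g_i-h_{ij})$. For $h=La$,
\[
P_i^{-1/2}(g_i-h_{ij})=P_i^{-1/2}b_i+\sum_k\sqrt{c_{ik}}E_{ik}a_{ik}-c_{ij}^{-1/2}E_{ij}a_{ij}.
\]
Therefore $a_{ji}^+=-(Ba+p)_{ij}$, which is \eqref{eq:a}.

For \eqref{eq:Qt}, drop the subscripts. Since $I-\tilde Q=P^{-1/2}\Pi P^{-1/2}\succ0$,
\[
EE^\top=P^{-1/2}\big(Q^*+Q^*\Pi^{-1}Q^*\big)P^{-1/2}=\tilde Q+\tilde Q(I-\tilde Q)^{-1}\tilde Q=(I-\tilde Q)^{-1}-I .
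\]
Hence $\tilde Q=I-(I+EE^\top)^{-1}=E(I+E^\top E)^{-1}E^\top$. \qed

\subsection{Proof of Lemma~\ref{lm:frame}}

Let $G=[v_j^\top v_l]$ be the Gram matrix, $Y=I-G$, and $t_j=\|v_j\|^2$. Then $0\preceq Y\preceq I$ and $Y_{jj}=1-t_j$. The claim is that
\begin{equation}\label{eq:goal}
Y\preceq D_\theta:=\diag(2-\theta t_j)
\end{equation}
for $\theta=1+1/\nu$. Either $\nu\ge k-1$ or $\nu=d$.

\medskip\noindent\textbf{Case $\nu\ge k-1$.} A positive semidefinite $k\times k$ matrix satisfies $Y\preceq k\diag(Y)$, and here $k\le\nu+1$. Hence
\[
Y=\Big(1-\frac1\nu\Big)Y+\frac1\nu Y\preceq\Big(1-\frac1\nu\Big)I+\Big(1+\frac1\nu\Big)\diag(Y)=D_{1+1/\nu}.
\]

\noindent\textbf{Case $\nu=d$.} By adding vectors with coefficient $s_j=0$, we may assume that $\sum_jv_jv_j^\top=I$. Then $Y$ is an orthogonal projection and $\sum_jt_j=d$. By continuity it suffices to prove \eqref{eq:goal} for $0<\theta<1+1/d$. For such $\theta$ we have $D_\theta\succ0$, and \eqref{eq:goal} is equivalent to $\|D_\theta^{-1/2}Y\|\le1$. We must therefore show that
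\[
\sum_j\frac{z_j^2}{2-\theta t_j}\le1\qquad\text{whenever }Yz=z\text{ and }\|z\|=1 .
\]
Put $p_j=z_j^2$. The $j$-th row of $Y$ has squared norm $Y_{jj}$, so Cauchy--Schwarz gives $p_j\le1-t_j$. If $p_j>0$, it follows that $t_j\le t_j/(p_j+t_j)\le1$. Hence $p_j/(2-\theta t_j)\le\psi(p_j,t_j)$ for all $j$, where
\[
\psi(p,t):=\frac{p(p+t)}{2p+(2-\theta)t}=\frac p2+\frac\theta2\cdot\frac{pt}{2p+(2-\theta)t},\qquad\psi(0,0):=0 .
\]
The last fraction is a positive multiple of a weighted harmonic mean of $p$ and $t$. So $\psi$ is concave and positively homogeneous on $\R_+^2$, and is therefore superadditive. This yields
\[
\sum_j\psi(p_j,t_j)\le\psi(1,d)=\frac{1+d}{2+(2-\theta)d}\le1 ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lm:B}}

Fix $i$ and omit it from the subscripts. For a vector $a=(a_j)_{j\in\N_i}$, put
\[
w_j=\sqrt{c_j}\,E_ja_j,\qquad R=\sum_j\frac{\|w_j\|^2}{c_j},\qquad s_j=\big(a_j^\top(I+E_j^\top E_j)a_j\big)^{1/2}.
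\]
By \eqref{eq:B},
\begin{equation}\label{eq:form}
a^\top B_ia=\Big\|\sum_jw_j\Big\|^2-R,\qquad\sum_js_j^2=\|a\|^2+R .
\end{equation}
Since $R\le\max_j\|E_j\|^2\|a\|^2$, the first lower bound follows.

Cauchy--Schwarz gives $a_ja_j^\top\preceq s_j^2(I+E_j^\top E_j)^{-1}$. By \eqref{eq:Qt}, it follows that $w_jw_j^\top\preceq s_j^2c_j\tilde Q_j$. Define $v_j=w_j/(\sqrt\rho\,s_j)$, with $v_j=0$ if $s_j=0$. Then $w_j=\sqrt\rho\,s_jv_j$, and \eqref{eq:rho} gives
\[
\sum_jv_jv_j^\top\preceq\frac1\rho\sum_jc_j\tilde Q_j\preceq I .
\]

\noindent\textbf{Upper bound.} The last display implies $\|\sum_js_jv_j\|^2\le\sum_js_j^2$. By \eqref{eq:form},
\[
a^\top B_ia\le\rho(\|a\|^2+R)-R\le\rho\|a\|^2 .
\]

\noindent\textbf{Lower bound.} Multiply the inequality of Lemma~\ref{lm:frame} by $\rho$. Condition B2 says that $1+1/\nu_i\ge2/c_j$, so
\[
\Big\|\sum_jw_j\Big\|^2+\rho(\|a\|^2+R)\ \ge\ \Big(1+\frac1{\nu_i}\Big)\sum_j\|w_j\|^2\ \ge\ 2R .
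\]
By \eqref{eq:form}, $a^\top B_ia\ge-\rho\|a\|^2+(1-\rho)R\ge-\rho\|a\|^2$. \qed

\subsection{Proof of Lemma~\ref{lm:shift}}

Stationarity means that $l_j+\sum_kl_{jk}=0$ for every $j$. The linear function subtracted from the expression in braces in \eqref{eq:minsum} is
\[
\frac{l_{ij}^\top x_i}{c_{ij}}+\Big(\frac{l_{ji}}{c_{ij}}+l_j+\sum_kl_{jk}-\frac{l_{ji}}{c_{ij}}\Big)^{\!\top}y=\frac{l_{ij}^\top x_i}{c_{ij}} .
\]
This is exactly what is subtracted from $M_{ij}^+$. The function subtracted from the belief at $i$ is $(l_i+\sum_kl_{ik})^\top x_i=0$. No quadratic coefficient changes, and the new gradients vanish at the origin by construction. \qed

\subsection{Proof of Lemma~\ref{lm:design}}

Here $C_{ij}=\pm\sqrt{c/\beta_{ij}}\,\sigma_{ij}v_{ij}^\top$, with opposite signs at the two ends of an edge. If $g_j-h_{ji}=\omega v_{ji}$, then \eqref{eq:h} gives $h_{ij}^+=u_{ij}(Q)\omega v_{ij}$ with
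\[
u_{ij}(Q)=\frac{c\,\sigma_{ij}\sigma_{ji}}{\beta_{ij}S_{ij}}\;v_{ji}^\top\Pi_{ji}^{-1}v_{ji},
\]
which is positive and continuous in $Q$.

Now take $Q_{ij}=q_{ij}v_{ij}v_{ij}^\top$. Then $P_j=I$ and $v_{ji}^\top\Pi_{ji}^{-1}v_{ji}=1/(1-q_{ji})$, so
\[
S_{ij}=c+\frac{c\,q_{ji}}{\beta_{ij}}=\frac{c(1-q_{ij})}{\beta_{ij}} .
\]
Hence $\mathcal F(Q)_{ij}=\frac{\sigma_{ij}^2}{1-q_{ij}}v_{ij}v_{ij}^\top=Q_{ij}$, and $Q=Q^*$ by Lemma~\ref{lm:prec}. Substituting these values gives $u_{ij}(Q^*)=\sigma_{ij}\sigma_{ji}/\big((1-q_{ij})(1-q_{ji})\big)$, whose square is the stated expression. \qed

\end{document}
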